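\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\oN}{\overline{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Power Laws and Fluctuations for Common Connections in Sparse Exchangeable Networks}
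\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of neighbors shared by $d\ge2$ vertices in a sparse exchangeable graph of size $t$. Das, Wang and Dai proved a weak law for pairs whose latent labels exceed a growing threshold, under a fourth-order condition on the graphex function, and left the exact tail index open. We remove both the threshold and the condition. For graphex functions whose marginal lies in every $L^p$, $1\le p<\infty$, we characterize when the empirical distribution over $d$-tuples with a shared neighbor converges almost surely to a Sibuya law. When it does, we find the tail counts uniformly over levels $k=o(t)$. For the two regularly varying classes of Das, Wang and Dai, with parameter $\alpha$, the limiting frequencies decay with exponent $1+1/\alpha$ (separable) and $1+d/(d\alpha-1)$ (non-separable). For pairs in these classes we also prove a central limit theorem with explicit variance, assuming in the non-separable case that $\alpha>2$ and that the limit function is continuous.
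\end{abstract}

\section{Introduction}

The number of neighbors that two vertices share is one of the basic scores for predicting links in a social network \citep{lnk}. To judge whether an observed score is large, one needs its distribution across the network. Asymptotic results on such common connections are available for random intersection graphs \citep{bk} and for preferential attachment \citep{dg}. Here we consider graphex processes, the sparse exchangeable graphs of \citet{cf}, \citet{vr} and \citet{bcch}.

The closest earlier work is \citet{dwd}. They treat two classes of regularly varying graphex functions, called separable and non-separable. They count the pairs that have $k$ common connections and whose latent labels both exceed $\epsilon b(t)$, where $b(t)\to\infty$. Their main result (Theorem~3.4 there) is that this count, divided by $(tb(t))^2$, converges in probability, provided that the fourth graphex marginal satisfies an additional inequality. The threshold matters: the labels are not observed, and for fixed $\epsilon$ the limit decays faster than every power of $k$. The authors propose intervals for the tail index seen in their simulations, and ask for sharper results under minimal conditions.

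For degrees, \citet{cpr} prove almost sure convergence to a power law when the univariate marginal is regularly varying and the bivariate marginal satisfies a product bound. They also obtain central limit theorems for subgraph counts and for the number of vertices. Recently, \citet{dm} proved Gaussian limits for smooth functionals of normalized codegrees under vertex sampling from a parent network. In their regime the average codegree diverges, and the counts at a fixed level $k$ are not covered.

In this paper we count all $d$-tuples of vertices, for any $d\ge2$, and improve the theorem of \citet{dwd} in three ways.
\begin{enumerate}[(1)]
\item Assume only that the univariate marginal lies in every $L^p$, $1\le p<\infty$. Theorem~\ref{thm:main} shows that the empirical distribution of positive common connection counts converges almost surely to the Sibuya law of index $\sigma\in(0,1)$ if and only if a certain volume function is regularly varying with index $\sigma$. In that case it also gives the tail counts, uniformly for $k=o(t)$, and the shape of the cut-off at levels of order $t$.
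\item Both classes of \citet{dwd} satisfy this criterion without further assumptions. For pairs, the exact exponents are $1+1/\alpha$ and $1+2/(2\alpha-1)$ (Corollary~\ref{cor:tail}). Their thresholded limit also holds almost surely and without the fourth-order inequality (Corollary~\ref{cor:trunc}).
\item For pairs, Theorem~\ref{thm:clt} gives the asymptotic variance and a joint central limit theorem. It covers the separable class, and the non-separable class when $\alpha>2$ and the limit function is continuous. In the latter case the means and the fluctuations follow different power laws in $k$.
\end{enumerate}

Section~\ref{sec:setup} describes the model and computes the volume function. Section~\ref{sec:cc} contains the strong laws, Section~\ref{sec:clt} treats fluctuations, and Section~\ref{sec:end} lists some remaining questions.

\section{Graphex processes, regular variation and marginals}\label{sec:setup}

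We write $|A|$ for Lebesgue measure and $\Poi(z)$ for a Poisson variable with mean $z$. The notation $f\lesssim g$ means $f\le Kg$, where $K$ depends only on $W$ and on parameters that have been fixed. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

\subsection{The random graph model}

A \emph{graphex function} is a symmetric measurable $W:\R_+^2\to[0,1]$ with $0<\iint W<\infty$. Let $(\theta_i,\eta_i)_{i\ge1}$ be a unit-rate Poisson process on $\R_+^2$. Given this process, join each pair $i\ne j$ independently with probability $W(\eta_i,\eta_j)$. Loops do not affect common connections and are omitted. Let $\cG_t$ be the graph induced by the points with $\theta_i\le t$. We identify these points with their labels $\eta_i$, which form a Poisson process $\Pi_t$ of rate $t$ on $\R_+$. Isolated points contribute to none of our counts. The graphs $\cG_t$ increase with $t$, and almost sure statements refer to this coupling.

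The \emph{graphex marginals} and their \emph{volume functions} are
\[
\mu_d(\bx)=\int_0^\infty\prod_{i=1}^dW(x_i,z)\diff z,\qquad
V_d(s)=\bigl|\{\bx\in\R_+^d:\mu_d(\bx)>1/s\}\bigr|,\quad s>0.
\]
Our general results use the condition
\begin{equation}\label{M}
\int_0^\infty\mu_1(x)^p\diff x<\infty\quad\text{for every }p\ge1. \tag{M}
\end{equation}
It holds whenever $\mu_1$ is bounded. Since $\int\mu_d=\int\mu_1^d$, it implies $V_d(s)\lesssim s$.

\subsection{Regularly varying graphex functions}

We write $g\in\RV_\beta$ if $g$ is measurable, eventually positive, and $g(sx)/g(s)\to x^\beta$ as $s\to\infty$ for every $x>0$. We use the uniform convergence theorem, asymptotic inverses, Karamata's theorems and Potter's bounds as in \citet[Chapter~1]{bgt}.

Two forms of Potter's bounds will be convenient. If $g:\R_+\to(0,\infty)$ is continuous and belongs to $\RV_{-\beta}$ with $\beta>0$, then for each $\delta>0$,
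\begin{equation}\label{P1}
\frac{g(sx)}{g(s)}\lesssim\phi_\beta(x):=x^{-\beta-\delta}\vee x^{-\beta+\delta},\qquad s\ge1,\ x>0.
\end{equation}
(For $sx<1$, use $g(sx)\lesssim1$ and $1/g(s)\lesssim s^{\beta+\delta}$.) If $g\in\RV_\sigma$ is finite, non-negative and non-decreasing on $(0,\infty)$, and $r>\sigma$, then
\begin{equation}\label{P2}
1+g(sx)\lesssim(1+g(s))(1\vee x^r),\qquad s,x>0.
\end{equation}

The following two classes are those of \citet{dwd}.

\begin{defn}
A graphex function is \emph{separable}, or of type (S), if $W(x,y)=U(x)U(y)$, where $U:\R_+\to(0,1]$ belongs to $\RV_{-\alpha}$ and $\alpha>1$.

It is of \emph{non-separable} type (NS) if there are $\alpha\ge2$, $h\in\RV_{-\alpha}$ and $\omega:\R_+^2\setminus\{\boldsymbol0\}\to(0,\infty)$ with the following properties. The function $\omega$ is homogeneous of order $-\alpha$ and bounded on $\{x\vee y=1\}$, and $W(sx,sy)/h(s)\to\omega(x,y)$ uniformly on that set as $s\to\infty$.
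\end{defn}

In (NS), values $\alpha<2$ are incompatible with the integrability of $W$. Fix a continuous non-increasing $H:\R_+\to(0,1]$ with $H\sim U$ under (S) and $H\sim h$ under (NS). Put $m(x)=(1+x)H(x)$. Under (NS), uniform convergence, the bound $W\le1$ and Karamata's theorem give
\begin{equation}\label{upper}
W(x,y)\lesssim H(x\vee y),\qquad \mu_1(x)\lesssim m(x),\qquad
\mu_d(\bx)\lesssim m(x_1)\prod_{i=2}^dH(x_i).
\end{equation}
Thus in both classes $W(x,y)\lesssim H(y)$, the marginal $\mu_1$ is bounded, and \eqref{M} holds.

\subsection{Growth of the volume functions}

For $d=2$, the pointwise limit in part (i) below is contained in \citet[Theorem~2.2]{dwd}. To pass to volumes we must also control the region near the axes. Part (ii) is an analogue, for infinite measures, of the closure of regularly varying tails under independent products \citep{eg}.

\begin{theorem}\label{thm:V}
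Let $d\ge2$.
\begin{enumerate}[(i)]
\item Assume (NS). Choose $b_d\in\RV_{1/(d\alpha-1)}$ with $s\,b_d(s)h(b_d(s))^d\to1$, and let $\lambda_d(\bx)=\int_0^\infty\prod_i\omega(x_i,z)\diff z$. Then $s\mu_d(b_d(s)\bx)\to\lambda_d(\bx)$ on $(0,\infty)^d$, and
\[
V_d(s)\sim|\{\lambda_d>1\}|\,b_d(s)^d,\qquad 0<|\{\lambda_d>1\}|<\infty.
\]
In particular, $V_d\in\RV_{d/(d\alpha-1)}$.
\item Assume (S). Then $V_d\in\RV_{1/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $b=b_d(s)$ and take $\delta$ small in \eqref{P1}. We have
\[
s\mu_d(b\bx)=sb\,h(b)^d\int_0^\infty\prod_{i=1}^d\frac{W(bx_i,bz)}{h(b)}\diff z.
\]
The integrand is $\lesssim\prod_i\phi_\alpha(x_i\vee z)$, so dominated convergence gives the pointwise limit. By \eqref{P1} and \eqref{upper}, for large $s$,
\begin{equation}\label{dom}
s\mu_d(b\bx)\le K\phi_{\alpha-1}(x_1)\prod_{i=2}^d\phi_\alpha(x_i).
\end{equation}
Let $A$ be the set where $x_1=\min_ix_i$ and the right side of \eqref{dom} exceeds one. On $A$, the coordinate $x_1$ is bounded by a constant $K'$. Markov's inequality with exponent $r=1/(\alpha-2\delta)$ gives
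\[
|A|\lesssim\int_0^{K'}\phi_{\alpha-1}(x)^r\Bigl(\int_x^\infty\phi_\alpha^r\Bigr)^{d-1}\diff x
\lesssim\int_0^{K'}x^{-r(\alpha-1+\delta)+(d-1)(1-r(\alpha+\delta))}\diff x.
\]
The exponent tends to $-1+1/\alpha$ as $\delta\downarrow0$, so $|A|<\infty$ for small $\delta$. By symmetry, the sets $\{\bx:s\mu_d(b\bx)>1\}$ lie, for large $s$, in one set of finite measure. Their measures are $V_d(s)/b^d$.

The function $\lambda_d$ is positive and homogeneous of order $1-d\alpha<0$. Hence $|\{\lambda_d=1\}|=0$ and $|\{\lambda_d>1\}|>0$. Dominated convergence for the indicators proves (i).

(ii) Let $\nu_j$ be the image of Lebesgue measure on $\R_+^j$ under $\bx\mapsto1/\prod_iU(x_i)$, and put $R_j(s)=\nu_j([0,s))$. Then $V_d(s)=R_d(s\int U^d)$. Since $U\sim H$, inversion gives $R_1\in\RV_{1/\alpha}$.

Suppose $R_j\in\RV_{1/\alpha}$. We have $R_{j+1}(s)=(\nu_j\otimes\nu_1)\{(y,z):yz<s\}$. For fixed $c\ge1$,
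\begin{equation}\label{hyp}
R_{j+1}(cs)=\int_{z<\sqrt s}R_j(cs/z)\,\nu_1(\mathrm dz)+\int_{y<\sqrt s}R_1(cs/y)\,\nu_j(\mathrm dy)+O(Q(s)),
\end{equation}
where $Q(s)=R_j(\sqrt s)R_1(\sqrt s)$. Indeed, the points omitted or counted twice lie in $[0,c\sqrt s)^2$.

The boxes $[2^{i-1}\sqrt s,2^i\sqrt s)\times[0,2^{-i}\sqrt s)$, $i\ge1$, are disjoint subsets of $\{yz<s\}$. Each has measure asymptotic to $(1-2^{-1/\alpha})Q(s)$. Therefore $Q(s)=o(R_{j+1}(s))$. All arguments of $R_j$ and $R_1$ in the integrals of \eqref{hyp} are at least $\sqrt s$. The sum of the integrals is thus asymptotic to $c^{1/\alpha}$ times its value at $c=1$. Hence $R_{j+1}\in\RV_{1/\alpha}$, and induction finishes the proof.
\end{proof}

\begin{example}\label{ex:power}
For $W(x,y)=(1+x+y)^{-\alpha}$ with $\alpha>2$, one can take $b_d(s)=s^{1/(d\alpha-1)}$. For the separable function with $U(x)=(1+x)^{-\alpha}$, the identity $|\{(1+x)(1+y)<T\}|=T\log T-T+1$, $T\ge1$, gives
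\[
V_2(s)\sim\frac1\alpha\Bigl(\frac{s}{2\alpha-1}\Bigr)^{1/\alpha}\log s.
\]
\end{example}

\begin{example}\label{ex:cf}
The generalized gamma model of \citet{cf} belongs to neither class. Here $W(x,y)=1-e^{-2w(x)w(y)}$, where $w$ maps Lebesgue measure to $\pi(\mathrm du)=u^{-1-\sigma}e^{-\tau u}\diff u/\Gamma(1-\sigma)$. We take $\sigma\in(0,1)$ and $\tau>0$. Since $\mu_1\lesssim w$, condition \eqref{M} holds.

Put $c=4\int u^2\pi(\mathrm du)$. Then $\mu_2(x,y)\le c\,w(x)w(y)$, and the ratio of the two sides tends to one as both weights tend to zero. For each fixed $\delta>0$, integration shows that the part of $\{uv>1/s\}$ inside $(0,\delta]^2$ has $\pi\otimes\pi$-measure asymptotic to $s^\sigma\log s/(\sigma\Gamma(1-\sigma)^2)$. The remaining part has measure $\lesssim s^\sigma\int_\delta^\infty u^\sigma\pi(\mathrm du)$. Letting $\delta\downarrow0$ gives
\[
V_2(s)\sim\frac{(cs)^\sigma\log s}{\sigma\Gamma(1-\sigma)^2}.
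\]
\end{example}

\section{Common connections}\label{sec:cc}

Throughout this section, $d\ge2$ is fixed, \eqref{M} is assumed, and $V=V_d$. We first bound variances at a fixed size $t$ and then let $t\to\infty$.

\begin{defn}
For an ordered $d$-tuple $\bx$ of distinct points of $\Pi_t$, let $C_t(\bx)$ be the number of points adjacent in $\cG_t$ to all of them. For $k\ge1$, summing over all such tuples, set
\[
N_t(k)=\sum_{\bx}\ind{C_t(\bx)=k},\qquad \oN_t(k)=\sum_{\bx}\ind{C_t(\bx)\ge k},\qquad N_t=\oN_t(1).
\]
Ratios with denominator $N_t$ are set to zero when $N_t=0$.
\end{defn}

\subsection{Means and variances in $\cG_t$}

We use two results of \citet[equation (4.3) and Section~5]{lns}. They apply to $\cG_t$ because its edges can be generated from independent uniform marks on pairs of points.

\begin{theorem}\label{thm:lns}
Consider a Poisson process on a Borel space, with diffuse $\sigma$-finite mean measure $\nu$, whose unordered pairs of points carry independent uniform marks. Denote the marked configuration by $\Xi$. Let $\Xi_{\bx}$ be the configuration obtained by inserting $x_1,\dots,x_n$, with fresh marks on the new pairs.
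\begin{enumerate}[(i)]
\item (Mecke formula.) For measurable $g\ge0$,
$\E\sum_{\bx}g(\bx,\Xi)=\int\E g(\bx,\Xi_{\bx})\,\nu^n(\mathrm d\bx)$, where the sum is over $n$-tuples of distinct points.
\item (Poincar\'e inequality.) If $\E F(\Xi)^2<\infty$, then $\Var F\le\int\E(D_xF)^2\,\nu(\mathrm dx)$, where $D_xF=F(\Xi_x)-F(\Xi)$.
\end{enumerate}
\end{theorem}

When $x$ is already a point of the process, $D_xF$ will mean $F$ minus its value after $x$ is deleted. By (i), the bound in (ii) then reads $\Var F\le\E\sum_x(D_xF)^2$.

By thinning, inserted points $x_1,\dots,x_d$ have a $\Poi(t\mu_d(\bx))$ number of common connections; for $d=2$ this is \citet[Proposition~3.2]{dwd}. Let $\xi_k$ be a sum of $k$ independent standard exponential variables, so that $\PR(\Poi(z)\ge k)=\PR(\xi_k<z)$. The Mecke formula gives
\begin{equation}\label{mean}
\E\oN_t(k)=t^d\int\PR\bigl(\xi_k<t\mu_d(\bx)\bigr)\diff\bx=t^d\,\E V(t/\xi_k).
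\end{equation}

Let $\Delta_t$ be the maximum degree of $\cG_t$.

\begin{lemma}\label{lem:deg}
The variables $\Delta_t$ and $N_t$ have finite moments of all orders. For every integer $r\ge1$ and every $\delta>0$, there is a constant $K$ such that
\[
\E\bigl[\Delta_t^r\,\oN_t(k)\bigr]\le t^{r+\delta}\,\E\oN_t(k)+K,\qquad t\ge1,\ k\ge1.
\]
\end{lemma}

\begin{proof}
Let $T$ be the sum of the degrees, so that $\Delta_t\le T$ and $N_t\le T^d$. For an integer $p\ge1$, the Mecke formula writes $\E T^p$ as a finite sum of terms $t^{v}\int\prod_{ij\in J}W(x_i,x_j)\diff\bx$. Here $J$ is a simple graph on $v\le2p$ vertices, none of them isolated. An edge-minimal spanning subgraph of $J$ without isolated vertices is a disjoint union of stars. Since $W\le1$, the integral is at most a product of integrals $\int\mu_1^j$ with $j\ge1$. Hence $\E T^p\lesssim t^{2p}$.

Next,
\[
\E\Delta_t^p\le t\int\E\bigl[\Poi(t\mu_1(x))^p\bigr]\diff x\lesssim t^{p+1}.
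\]
As $p$ is arbitrary, $\PR(\Delta_t>t^{1+\delta/r})$ decays faster than every power of $t$. By the Cauchy--Schwarz inequality, the expectation of $T^{r+d}$ on this event is bounded for $t\ge1$. On the complement, $\Delta_t^r\le t^{r+\delta}$.
\end{proof}

The next estimate replaces the fourth-order condition of \citet{dwd}. Its proof uses the self-bounding idea from concentration of measure \citep[Chapter~3]{blm}: each deletion changes the statistic by a controlled amount, and the sum of these changes is controlled by the count itself. Averaging over $l$ consecutive levels will allow $k$ to grow with $t$.

\begin{prop}\label{prop:var}
For integers $k,l\ge1$ and $x_0\ge0$, let
\[
f(c)=1\wedge\frac{(c-k+1)_+}{l},\qquad S=\sum_{\bx:\ \min_ix_i>x_0}f(C_t(\bx)).
\]
For every $\delta>0$ there is $K=K(W,d,\delta)$ such that, for $t\ge1$,
\[
\Var S\le K\,\frac{k+l}{l^2}\bigl(t^{d+\delta}\,\E\oN_t(k)+1\bigr).
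\]
\end{prop}

\begin{proof}
Deleting a point $v$ removes the tuples containing $v$, and lowers $C_t(\bx)$ by one for each tuple of neighbors of $v$. There are at most $d\Delta_t^d$ ways to choose a tuple containing $v$ together with one of its common connections. Since $f(c)\le c/l$, the first effect costs at most $d\Delta_t^d/l$. The increments of $f$ lie in $[0,1/l]$, so the second costs at most $\Delta_t^d/l$. Thus
\[
0\le D_vS\le(d+1)\Delta_t^d/l.
\]
The increment $f(c)-f(c-1)$ vanishes unless $k\le c<k+l$. Summing over $v$ therefore gives
\[
\sum_vD_vS\le dS+\sum_{\bx}\frac{C_t(\bx)}{l}\ind{k\le C_t(\bx)<k+l}\le(d+1)\frac{k+l}{l}\,\oN_t(k).
\]
Consequently $\sum_v(D_vS)^2\le(d+1)^2(k+l)l^{-2}\Delta_t^d\,\oN_t(k)$. Now apply Theorem~\ref{thm:lns}(ii) and Lemma~\ref{lem:deg}.
\end{proof}

\subsection{The limiting distribution of common connections}

For $\sigma\in(0,1)$ and $k\ge1$, put
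\[
q_\sigma(k)=\frac{\sigma\Gamma(k-\sigma)}{k!},\qquad p_\sigma(k)=\frac{q_\sigma(k)}{\Gamma(1-\sigma)},\qquad \gamma_\sigma(k)=\frac{k^\sigma\Gamma(k-\sigma)}{\Gamma(k)}.
\]
Telescoping shows that $\sum_{j\ge k}q_\sigma(j)=\Gamma(k-\sigma)/\Gamma(k)$. Thus $p_\sigma$ is a probability distribution, the Sibuya law. As $k\to\infty$, we have $q_\sigma(k)\sim\sigma k^{-1-\sigma}$ and $\gamma_\sigma(k)\to1$.

This law is familiar from infinite occupancy schemes \citep{karlin,ghp} and from graphex degrees \citep{cpr}. The Abelian and Tauberian steps below, and interpolation by monotonicity, come from that literature.

\begin{theorem}\label{thm:main}
Let $W$ be a graphex function satisfying \eqref{M}, let $d\ge2$, and let $\sigma\in(0,1)$. The following are equivalent:
\begin{enumerate}[(a)]
\item $V_d\in\RV_\sigma$;
\item $\sum_{k\ge1}|N_t(k)/N_t-p_\sigma(k)|\to0$ almost surely;
\item $N_t(1)/N_t\to\sigma$ in probability.
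\end{enumerate}
If they hold, then with probability one the following statements hold as $t\to\infty$.
\begin{enumerate}[(i)]
\item For every fixed $k\ge1$, $N_t(k)\sim\E N_t(k)\sim q_\sigma(k)\,t^dV_d(t)$.
\item Whenever $1\le k_t=o(t)$,
\[
\sup_{1\le k\le k_t}\left|\frac{\oN_t(k)}{\gamma_\sigma(k)\,t^d\,V_d(t/k)}-1\right|\longrightarrow0.
\]
\item If $k/t\to c\in(0,\infty)$ and $V_d$ is continuous at $1/c$, then $\oN_t(k)/t^d\to V_d(1/c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We assume (a) in the first three steps.

\emph{Step 1: means.} Put $Y_k=k/\xi_k$. Jensen's inequality gives $\E Y_k^r\le\E\xi_1^{-r}<\infty$ for $0<r<1$. Hence $(Y_k^r)_{k\ge1}$ is uniformly integrable for each such $r$. Fix $r\in(\sigma,1)$. By \eqref{P2} and \eqref{mean},
\begin{equation}\label{meanbd}
\E\oN_t(k)\lesssim t^d\bigl(1+V(t/k)\bigr)\qquad\text{uniformly in }t>0,\ k\ge1.
\end{equation}
For fixed $k$, dominated convergence gives
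\begin{equation}\label{meanfix}
\E\oN_t(k)\sim t^dV(t)\,\E\xi_k^{-\sigma}=\frac{\Gamma(k-\sigma)}{\Gamma(k)}\,t^dV(t)\sim\gamma_\sigma(k)\,t^dV(t/k).
\end{equation}
As $k\to\infty$, $Y_k\to1$ in probability. For each $\rho>1$, uniform integrability and \eqref{P2} therefore give, uniformly in $s>0$,
\begin{equation}\label{meanlarge}
V(s/\rho)-o(1+V(s))\le\E V(sY_k)\le V(\rho s)+o(1+V(s)).
\end{equation}

\emph{Step 2: convergence on a grid.} Fix an integer $i\ge1$. Put $\rho=1+1/i$ and $t_n=\rho^n$. Define levels by $u_0=1$, $l_j=\lceil u_j/i\rceil$ and $u_{j+1}=u_j+l_j$. Then $u_j\ge\rho^j$ and $u_{j+1}/u_j\to\rho$. Let $S_{t,j}$ be the statistic of Proposition~\ref{prop:var} with $(k,l,x_0)=(u_j,l_j,0)$. It satisfies
\begin{equation}\label{sand}
\oN_t(u_{j+1})\le S_{t,j}\le\oN_t(u_j).
\end{equation}
Apply the proposition with $\delta=\sigma/4$, together with \eqref{meanbd} and $s^{\sigma/2}\lesssim1+V(s)$. For $t\ge1$ this gives
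\[
\frac{\Var S_{t,j}}{t^{2d}(1+V(t/u_j))^2}\lesssim\frac{t^{\sigma/4}}{u_j(1+V(t/u_j))}\lesssim t^{-\sigma/4}u_j^{-1/2}.
\]
At $t=t_n$, the right side is summable over $n,j\ge0$. Hence, almost surely,
\begin{equation}\label{grid}
\sup_{j\ge0}\frac{|S_{t_n,j}-\E S_{t_n,j}|}{t_n^d(1+V(t_n/u_j))}\longrightarrow0.
\end{equation}
We work on the event where this holds for every $i$.

\emph{Step 3: interpolation.} First fix $k$ and take $i\ge k$. Then $u_{k-1}=k$ and $l_{k-1}=1$, so $S_{t,k-1}=\oN_t(k)$. By \eqref{meanfix}, \eqref{grid} and monotonicity in $t$, all limit points of $\oN_t(k)/\E\oN_t(k)$ lie in $[\rho^{-d-1},\rho^{d+1}]$. Letting $i\to\infty$ gives
\begin{equation}\label{fixedk}
\oN_t(k)\sim\E\oN_t(k).
\end{equation}
Taking differences proves (i). Dividing by $N_t\sim\Gamma(1-\sigma)t^dV(t)$ and applying Scheff\'e's lemma proves (b).

Now let $t$ and $k$ both tend to infinity, and put $s=t/k$. Choose $n,j$ with $t_n\le t<t_{n+1}$ and $u_j\le k<u_{j+1}$. By \eqref{sand},
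\[
S_{t_n,j+1}\le\oN_t(k)\le S_{t_{n+1},j-1}.
\]
The left side has mean at least $\E\oN_{t_n}(u_{j+2})$, and the right side has mean at most $\E\oN_{t_{n+1}}(u_{j-1})$. The ratios $t_n/u_{j+2}$ and $t_{n+1}/u_{j-1}$ eventually lie in $[\rho^{-4}s,\rho^4s]$. From \eqref{P2}, \eqref{mean}, \eqref{meanlarge} and \eqref{grid} we obtain
\[
\rho^{-d}V(\rho^{-5}s)-o(1+V(s))\le\frac{\oN_t(k)}{t^d}\le\rho^dV(\rho^5s)+o(1+V(s)).
\]
Letting $i\to\infty$ proves (iii). It also shows that the ratio in (ii) tends to one whenever $k\to\infty$ and $t/k\to\infty$. Every sequence of positive integers has a subsequence that is constant or tends to infinity. Together with \eqref{meanfix} and \eqref{fixedk}, this proves (ii).

\emph{Step 4: the converse.} Since $p_\sigma(1)=\sigma$, (b) implies (c). Assume (c). We first show that $\E N_t$ grows fast enough for Proposition~\ref{prop:var} to give concentration.

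We have $N_t\to\infty$ almost surely, because $N_t$ dominates a sum of $\lfloor t\rfloor$ independent copies of $N_1$, and $\E N_1>0$. Conditionally on the labels and edges of $\cG_t$, the graph $\cG_{t/2}$ keeps each point independently with probability $1/2$. The conditional mean of $N_{t/2}$ is therefore
\[
2^{-d}\sum_{k\ge1}(1-2^{-k})N_t(k)\le2^{-d}\bigl(N_t-\tfrac12N_t(1)\bigr).
\]
By (c) and bounded convergence,
\[
\limsup_{t\to\infty}\E\,\frac{1+N_{t/2}}{1+N_t}\le2^{-d}(1-\sigma/2).
\]
Let $\Lambda(t)=\E\log(1+N_t)$. Jensen's inequality gives $\liminf_t[\Lambda(t)-\Lambda(t/2)]>d\log2$. Iterating, and using Jensen's inequality again, we find $\delta>0$ such that
\[
\log(1+\E N_t)\ge\Lambda(t)\ge(d+2\delta)\log t\qquad\text{for large }t.
\]
Proposition~\ref{prop:var} with $l=1$ now gives $\Var\oN_t(k)=o((\E N_t)^2)$ for $k=1,2$. Hence (c) implies $\E N_t(1)/\E N_t\to\sigma$.

Put $\Phi(t)=\int(1-e^{-t\mu_d})=t^{-d}\,\E N_t$. The last limit says that $t\Phi'(t)/\Phi(t)\to\sigma$, so $\Phi\in\RV_\sigma$. Finally,
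\[
\Phi(t)/t=\int_0^\infty e^{-ty}\,V(1/y)\diff y.
\]
By Karamata's Tauberian theorem, $\int_0^yV(1/u)\diff u$ is regularly varying at zero with index $1-\sigma>0$. The monotone density theorem gives (a).
\end{proof}

\begin{remark}
Suppose that (a) holds, $V_d$ is continuous, and $0<c<\operatorname{ess\,sup}\mu_d$. Passing to subsequences in (ii) and (iii) shows that (ii) also holds with $k_t=ct$. One formula then describes both the power law and the cut-off observed by \citet{dwd}.
\end{remark}

We return to the statistic of \citet{dwd}, with $d=2$. Under (NS), let $b=b_2$ and $\lambda=\lambda_2$. Under (S), choose $b\in\RV_{1/(2\alpha)}$ with $tU(b(t))^2\to1$, and let $\lambda(x,y)=(xy)^{-\alpha}\int U^2$. Let $N_t^\epsilon(k)$ and $\oN_t^\epsilon(k)$ count only the pairs with both labels above $\epsilon b(t)$. Their Theorem~3.4 gives the following limit in probability, under the additional assumption that $\mu_4(x_1,\dots,x_4)\lesssim(\mu_2(x_1,x_2)\mu_2(x_3,x_4))^q$ for some $q>1/2$.

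\begin{cor}\label{cor:trunc}
Under (S) or (NS), for every $\epsilon>0$ and $k\ge1$,
\[
\frac{N_t^\epsilon(k)}{(tb(t))^2}\longrightarrow\frac1{k!}\int_\epsilon^\infty\!\!\int_\epsilon^\infty\lambda(x,y)^ke^{-\lambda(x,y)}\diff x\diff y\qquad\text{almost surely}.
\]
\end{cor}

\begin{proof}
We have $t\mu_2(b(t)x,b(t)y)\to\lambda(x,y)$. On $\{\epsilon<x\le y\}$, the left side is $\lesssim\phi_{\alpha-1}(x)\phi_\alpha(y)$ under (NS) and $\lesssim\phi_\alpha(x)\phi_\alpha(y)$ under (S). Both bounds are integrable there for small $\delta$. Hence
\[
\frac{\E\oN_t^\epsilon(k)}{(tb(t))^2}\longrightarrow L(\epsilon):=\int_\epsilon^\infty\!\!\int_\epsilon^\infty\PR\bigl(\Poi(\lambda(x,y))\ge k\bigr)\diff x\diff y,
\]
and $L$ is finite and continuous on $(0,\infty)$. By Theorem~\ref{thm:V}, $b^2$ and $V_2$ are regularly varying with the same index $\sigma\in(0,1)$. Proposition~\ref{prop:var} and \eqref{meanfix} give $\Var\oN_t^\epsilon(k)\lesssim t^{-\sigma/2}(tb(t))^4$ for large $t$. The normalized count thus converges to $L(\epsilon)$ almost surely along $t_n=\rho^n$, for each $\rho>1$ and $\epsilon>0$.

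For large $n$ and $t\in[t_n,t_{n+1}]$, we have $b(t_{n+1})/\rho\le b(t)\le\rho b(t_n)$. Therefore
$\oN_{t_n}^{\rho\epsilon}(k)\le\oN_t^\epsilon(k)\le\oN_{t_{n+1}}^{\epsilon/\rho}(k)$.
Let $\rho\downarrow1$ along a sequence and take differences in $k$.
\end{proof}

\subsubsection{Exact tail indices}

Theorems~\ref{thm:V} and~\ref{thm:main} together give the following result.

\begin{cor}\label{cor:tail}
Let $d\ge2$. Statements (b) and (i)--(iii) of Theorem~\ref{thm:main} hold with $\sigma=1/\alpha$ under (S), and with $\sigma=d/(d\alpha-1)$ under (NS). In particular, the almost sure limit of $N_t(k)/N_t$ is $p_\sigma(k)$, which is asymptotic to $\sigma k^{-1-\sigma}/\Gamma(1-\sigma)$ as $k\to\infty$.
\end{cor}

\paragraph{Separable case.} The exponent $1+1/\alpha$ does not depend on $d$. For $d=2$ it is the left endpoint of the interval $[1+1/\alpha,\,(3/2+1/\alpha)\vee(1+2/\alpha)]$ proposed by \citet{dwd}. If $d=2$ and $U(x)=(1+x)^{-\alpha}$, Example~\ref{ex:power} shows that $N_t$ has order $t^{2+1/\alpha}\log t$. Thus, for every fixed $\epsilon$, the threshold retains only a fraction of order $1/\log t$ of the pairs that have a common connection.

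\paragraph{Non-separable case.} Here $N_t(k)\sim q_\sigma(k)\,|\{\lambda_d>1\}|\,(tb_d(t))^d$ almost surely. The function $\omega$ affects the number of tuples but not their limiting distribution. For $d=2$ the exponent is $1+2/(2\alpha-1)$, the left endpoint of the proposed interval $(1+2/(2\alpha-1),\,1+4/\alpha)$. The slopes fitted by \citet{dwd} at $t=1000$ are larger. Our results are asymptotic and do not quantify the error at that size.

\medskip
By Example~\ref{ex:cf}, Theorem~\ref{thm:main} also applies to pairs in the generalized gamma model with $\sigma\in(0,1)$ and $\tau>0$, where the exponent is $1+\sigma$.

\section{Fluctuations}\label{sec:clt}

In this section $d=2$, and we assume
\begin{equation}\label{F}
\text{either (S), or (NS) with $\alpha>2$ and $\omega$ continuous.}\tag{F}
\end{equation}
In (NS), continuity of $\omega$ is automatic when $W$ is continuous. Put $\kappa=\int U^2$ under (S) and $\kappa=\omega(0,1)$ under (NS). Choose $a\in\RV_{1/\alpha}$ with $\kappa tH(a(t))\to1$, and define
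\[
G_t(x)=\begin{cases}
2a(t)\,U(x)^{1/\alpha}+\dfrac{V_2(t)}{\alpha\kappa}\,U(x)^2&\text{under (S)},\\[3mm]
2a(t)\Bigl(\mu_1(x)^{1/\alpha}+\dfrac1\alpha\displaystyle\int_0^\infty W(x,u)\,\mu_1(u)^{1/\alpha-1}\diff u\Bigr)&\text{under (NS)}.
\end{cases}
\]
The two terms correspond to the two roles of a vertex: as a member of a pair, and as a common connection. The same two roles appear in the influence function of \citet{dm}.

\begin{theorem}\label{thm:clt}
Assume \eqref{F}, let $d=2$, and put $s_t^2=t^3\int G_t^2$. Then $0<s_t<\infty$ for large $t$, and for all fixed $k,l\ge1$,
\[
\Cov\bigl(N_t(k),N_t(l)\bigr)\sim q_{1/\alpha}(k)\,q_{1/\alpha}(l)\,s_t^2.
\]
Moreover, jointly for any finite set of levels $k$, and with a single standard normal variable $Z$,
\[
\frac{N_t(k)-\E N_t(k)}{s_t}\xrightarrow{\ d\ }q_{1/\alpha}(k)\,Z,\qquad
\frac{N_t-\E N_t}{s_t}\xrightarrow{\ d\ }\Gamma(1-1/\alpha)\,Z.
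\]
\end{theorem}

We approximate each count by a sum over single points, as in H\'ajek's projection method. The error is controlled by second-order differences, in the spirit of \citet{lps} and \citet{lns}. Three lemmas are needed.

\begin{lemma}\label{lem:two}
Under \eqref{F}, $\mu_4(u,v,u',v')\lesssim\mu_2(u,v)\mu_2(u',v')$. In the non-separable case, we also have $\mu_1\asymp m$, and $\mu_2(u,v)\asymp m(u)H(v)$ for $u\le v$.
\end{lemma}

\begin{proof}
Under (S), the two sides of the first inequality are proportional. Under (NS), $\omega$ has a positive minimum on $\{x\vee y=1\}$. Hence there is $R\ge1$ such that $W(x,y)\gtrsim H(x\vee y)$ whenever $x\vee y\ge R$. Restrict the integrals defining $\mu_1(u)$ and $\mu_2(u,v)$ to $z\in[u\vee R,2(u\vee R)]$. Since $H(2(x\vee R))\gtrsim H(x)$, this gives the lower bounds. The upper bounds are in \eqref{upper}. Finally, for $u\le v$ and $u'\le v'$, the inequality $H\le m$ gives
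\[
\mu_4(u,v,u',v')\lesssim m(u)H(v)H(u')H(v')\lesssim\mu_2(u,v)\mu_2(u',v').\qedhere
\]
\end{proof}

Fix $k\ge1$ and write $F=\oN_t(k)$. Let $\psi(z)=\PR(\Poi(z)\ge k)$, so that $\psi'(z)=\PR(\Poi(z)=k-1)$. Inserting a point $x$ creates new pairs and adds one common connection to every pair of its neighbors. By the Mecke formula, $g_t(x):=\E D_xF$ is the sum of
\[
g_{t,1}(x)=2t\int\psi(t\mu_2(x,y))\diff y\quad\text{and}\quad
g_{t,2}(x)=t^2\iint W(x,u)W(x,v)\,\psi'(t\mu_2(u,v))\diff u\diff v.
\]
Since $\mu_1$ is bounded, $g_t\lesssim t^2\mu_1$. In particular, $g_t$ is bounded and integrable.

\begin{lemma}\label{lem:lin}
Under \eqref{F}, for every $\delta>0$ and large $t$,
\[
\Var\Bigl(F-\sum_{x\in\Pi_t}g_t(x)\Bigr)\lesssim t^{3+\delta}V_2(t).
\]
\end{lemma}

\begin{proof}
By the Poincar\'e inequality, the left side is at most $t\int\Var(D_xF)\diff x$. The proof of Proposition~\ref{prop:var} shows that $D_xF$ is square integrable for almost every $x$. It is a functional of an edge-marked Poisson process on $\R_+\times[0,1]$, whose second coordinate decides adjacency to $x$. A second application of the inequality, followed by the Mecke formula, gives the bound
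\begin{equation}\label{second}
t^2\iint\E(D_yD_xF)^2\diff x\diff y=\E\sum_{x\ne y}(D_yD_xF)^2.
\end{equation}
On the right, $D_yD_xF=F(\cG_t)-F(\cG_t-x)-F(\cG_t-y)+F(\cG_t-x-y)$.

Let $A_{xy}$ be the number of points $u\ne x$ such that $y$ is a common connection of $x$ and $u$, and $C_t(x,u)=k$. Let $B_{xy}$ be the number of ordered pairs $(u,v)$ of distinct common connections of $x$ and $y$ with $C_t(u,v)\le k+1$. Classify the pairs counted by $F$ according to whether they contain both, one or neither of $x,y$. This gives
\[
|D_yD_xF|\le2\cdot\ind{C_t(x,y)\ge1}+2A_{xy}+2A_{yx}+B_{xy}.
\]
The squares of the first term sum to $4N_t$. Since $A_{xy}\le\Delta_t$ and $\sum A_{xy}=kN_t(k)$, we have $\sum A_{xy}^2\le k\Delta_tN_t$.

Next, $\sum B_{xy}\le(k+1)^2N_t$. The square $B_{xy}^2$ counts choices of two pairs $(u,v)$ and $(u',v')$. Given $x,y,u,v$, at most $4\Delta_t$ choices of $(u',v')$ meet $\{u,v\}$. Overlapping pairs therefore contribute $\lesssim\Delta_tN_t$ to $\sum B_{xy}^2$.

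For disjoint pairs, apply the Mecke formula to the six points. Let $P$ and $P'$ be the numbers of common connections of $(u,v)$ and $(u',v')$ among the other points. These are Poisson variables, and they are jointly independent of the edges among the six inserted points. Since $\PR(\Poi(z)\le k+1)\lesssim e^{-z/2}$, the Cauchy--Schwarz inequality gives
\[
\PR(P\le k+1,\ P'\le k+1)\lesssim e^{-t\mu_2(u,v)/4}\,e^{-t\mu_2(u',v')/4}.
\]
The probability of the eight required edges integrates over $x,y$ to $\mu_4(u,v,u',v')^2$. By Lemma~\ref{lem:two}, the expected contribution of disjoint pairs is
\[
\lesssim t^2\Bigl(\iint(t\mu_2)^2e^{-t\mu_2/4}\Bigr)^2\lesssim t^2\Bigl(\iint(1-e^{-t\mu_2})\Bigr)^2\lesssim t^2V_2(t)^2\lesssim t^3V_2(t).
\]
Thus \eqref{second} is $\lesssim\E[\Delta_tN_t]+t^3V_2(t)$. Lemma~\ref{lem:deg} and \eqref{meanfix} finish the proof.
\end{proof}

\begin{lemma}\label{lem:g}
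Assume \eqref{F} and let $I_k=\Gamma(k-1/\alpha)/\Gamma(k)$. As $t\to\infty$,
\[
a(t)+\|G_t\|_\infty\lesssim\|G_t\|_2<\infty,\qquad \|g_t-I_k\,tG_t\|_2=o\bigl(t\|G_t\|_2\bigr).
\]
\end{lemma}

\begin{proof}
For $w>0$, the substitution $z=wv^{-\alpha}$ gives
\begin{equation}\label{ints}
\int_0^\infty\psi(wv^{-\alpha})\diff v=I_kw^{1/\alpha},\qquad
\int_0^\infty v^{-\alpha}\psi'(wv^{-\alpha})\diff v=\frac{I_k}{\alpha}w^{1/\alpha-1}.
\end{equation}
Choose $\delta\in(0,\alpha-1)$ in \eqref{P1} so small that $\mu_1^\beta\in L^2$, where $\beta=1/(\alpha+\delta)$. Under (S) it suffices that $2\beta\alpha>1$. Under (NS) it suffices that $2\beta(\alpha-1)>1$, which is possible because $\alpha>2$. Write $a=a(t)$. For large $t$ and $0<w\le\sup\mu_1$,
\begin{equation}\label{domw}
tH(av)\lesssim\phi_\alpha(v),\qquad\int_0^\infty\bigl(1\wedge w\phi_\alpha(v)\bigr)\diff v\lesssim w^{1/(\alpha+\delta)}+w^{1/(\alpha-\delta)}\lesssim w^\beta.
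\end{equation}

\emph{The term $g_{t,1}$.} Put $w(x)=U(x)$ under (S) and $w(x)=\mu_1(x)$ under (NS). For fixed $x$ and $v>0$,
\begin{equation}\label{axis}
t\mu_2(x,av)\to w(x)v^{-\alpha},\qquad t\mu_2(x,av)\lesssim\mu_1(x)\phi_\alpha(v).
\end{equation}
This is immediate under (S). Under (NS), continuity of $\omega$ gives $tW(z,av)\to v^{-\alpha}$ for each $z$. Also $tW(z,av)\lesssim\phi_\alpha(v)$, so \eqref{axis} follows on integrating against $W(x,z)\diff z$. Since $\psi(z)\le1\wedge z$, equations \eqref{ints}--\eqref{axis} show that
\[
\frac{g_{t,1}(x)}{2ta}=\int_0^\infty\psi(t\mu_2(x,av))\diff v\longrightarrow I_kw(x)^{1/\alpha}.
\]
The left side is $\lesssim\mu_1(x)^\beta$, so the convergence also holds in $L^2$.

\emph{The term $g_{t,2}$ under (S).} Since $z\psi'(z)=k\PR(\Poi(z)=k)$, Corollary~\ref{cor:tail} gives
\[
g_{t,2}(x)=\frac{U(x)^2}{\kappa t}\,k\,\E N_t(k)=(I_k+o(1))\,\frac{tV_2(t)}{\alpha\kappa}\,U(x)^2,
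\]
where the $o(1)$ does not depend on $x$. Both terms of $G_t$ are non-negative, so $\|G_t\|_2\asymp\|G_t\|_\infty\asymp a(t)+V_2(t)$. This proves the lemma under (S).

\emph{The term $g_{t,2}$ under (NS).} By symmetry,
\[
\frac{g_{t,2}(x)}{2ta}=\int_0^\infty W(x,u)J_t(x,u)\diff u,\qquad
J_t(x,u)=\int_{u/a}^\infty tW(x,av)\,\psi'(t\mu_2(u,av))\diff v.
\]
For $av\ge u$, Lemma~\ref{lem:two} gives $\mu_2(u,av)\gtrsim\mu_1(u)H(av)$. Since $\psi'(z)\lesssim1\wedge z^{-1}$, the integrand of $J_t$ is $\lesssim\phi_\alpha(v)\wedge\mu_1(u)^{-1}$. Hence \eqref{ints}--\eqref{axis} yield
\[
J_t(x,u)\lesssim\mu_1(u)^{\beta-1},\qquad J_t(x,u)\to\frac{I_k}{\alpha}\,\mu_1(u)^{1/\alpha-1}.
\]
By \eqref{upper}, $\mu_1\asymp m$ and Karamata's theorem,
\[
\int_0^\infty W(x,u)\mu_1(u)^{\beta-1}\diff u\lesssim H(x)\int_0^xm(u)^{\beta-1}\diff u+\int_x^\infty\frac{m(u)^\beta}{1+u}\diff u\lesssim m(x)^\beta.
\]
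The right side is bounded and square integrable. Apply dominated convergence first in $u$ and then in $x$. Together with the limit for $g_{t,1}$, this shows that $g_t/(ta)$ converges in $L^2$ to $I_kG_t/a$. The latter function does not depend on $t$ and is positive, bounded and square integrable. This proves the lemma under (NS).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $M_t$ be the integral of $tG_t$ against the compensated Poisson measure $\Pi_t(\mathrm dx)-t\diff x$. It has mean zero and variance $s_t^2$, and $s_t^2\gtrsim t^3a(t)^2$ by Lemma~\ref{lem:g}. The index of $V_2$ is $1/\alpha$ or $2/(2\alpha-1)$. Both are smaller than the index $2/\alpha$ of $a^2$. For small $\delta$, the bound of Lemma~\ref{lem:lin} is therefore $o(s_t^2)$. Lemma~\ref{lem:g} and the isometry for compensated Poisson integrals then give
\begin{equation}\label{approx}
\E\bigl(\oN_t(k)-\E\oN_t(k)-I_kM_t\bigr)^2=o(s_t^2),\qquad k\ge1.
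\end{equation}
For fixed $z\in\R$, the characteristic function of $M_t/s_t$ is the exponential of
\[
t\int\Bigl(e^{\mathrm iztG_t(x)/s_t}-1-\frac{\mathrm iztG_t(x)}{s_t}\Bigr)\diff x=-\frac{z^2}2+O\Bigl(\frac{\|G_t\|_\infty}{\sqrt t\,\|G_t\|_2}\Bigr).
\]
Hence $M_t/s_t$ converges in distribution to $Z$. Since $I_1=\Gamma(1-1/\alpha)$ and $I_k-I_{k+1}=q_{1/\alpha}(k)$, both the covariance formula and the joint limit follow from \eqref{approx}.
\end{proof}

\begin{example}
For $W(x,y)=(1+x+y)^{-\alpha}$ with $\alpha>2$, the count $N_t(k)$ has mean of order $t^{2+2/(2\alpha-1)}$ and variance of order $t^{3+2/\alpha}$. For $W(x,y)=(1+x)^{-\alpha}(1+y)^{-\alpha}$ with $\alpha>1$, the orders are $t^{2+1/\alpha}\log t$ and $t^{3+2/\alpha}(\log t)^2$.
\end{example}

\begin{remark}
Assume \eqref{F} and let $\sigma$ be the index of $V_2$. Theorems~\ref{thm:main} and~\ref{thm:clt} and Slutsky's lemma give
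\[
\frac{\E N_t}{s_t}\Bigl(\frac{N_t(k)}{N_t}-\frac{\E N_t(k)}{\E N_t}\Bigr)\xrightarrow{\ d\ }\Gamma(1-1/\alpha)\bigl(p_{1/\alpha}(k)-p_\sigma(k)\bigr)Z.
\]
In the separable case $\sigma=1/\alpha$, so the leading fluctuations cancel in the empirical frequencies. In the non-separable case they are proportional to the difference of two distinct Sibuya laws.
\end{remark}

\section{Conclusion}\label{sec:end}

Under \eqref{M}, regular variation of $V_d$ with index in $(0,1)$ is exactly the condition for a Sibuya limit of the common connection frequencies. This criterion determines the tail index in both classes of \citet{dwd}, for tuples of any fixed size and with no restriction on the latent labels. Under \eqref{F}, the fluctuations of the pair counts at all fixed levels are driven by one Gaussian variable.

Our central limit theorem is centered at the exact mean, and it does not cover $d\ge3$ or the non-separable boundary $\alpha=2$. Confidence intervals for $\alpha$ would also require a second-order expansion of $V_2$ to control the bias. We have not determined how far \eqref{M} can be weakened.

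\begin{thebibliography}{99}

\bibitem[Bingham et~al.(1987)]{bgt}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Bloznelis and Kurauskas(2016)]{bk}
M.~Bloznelis and V.~Kurauskas. Clustering function: another view on clustering coefficient. \emph{J. Complex Netw.} 4:61--86, 2016.

\bibitem[Borgs et~al.(2018)]{bcch}
C.~Borgs, J.~T. Chayes, H.~Cohn and N.~Holden. Sparse exchangeable graphs and their limits via graphon processes. \emph{J. Mach. Learn. Res.} 18(210):1--71, 2018.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Caron and Fox(2017)]{cf}
F.~Caron and E.~B. Fox. Sparse graphs using exchangeable random measures. \emph{J. R. Stat. Soc. Ser. B} 79:1295--1366, 2017.

\bibitem[Caron et~al.(2023)]{cpr}
F.~Caron, F.~Panero and J.~Rousseau. On sparsity, power-law, and clustering properties of graphex processes. \emph{Adv. Appl. Probab.} 55:1211--1253, 2023.

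\bibitem[Daniel and Mukherjee(2026)]{dm}
V.~Daniel and S.~Mukherjee. Distributional limits of empirical codegree processes in sampled networks. arXiv:2611.12853, 2026.

\bibitem[Das and Ghosh(2021)]{dg}
B.~Das and S.~Ghosh. Growth of common friends in a preferential attachment model. \emph{Stoch. Models} 37:427--447, 2021.

\bibitem[Das et~al.(2022)]{dwd}
B.~Das, T.~Wang and G.~Dai. Asymptotic behavior of common connections in sparse random networks. \emph{Methodol. Comput. Appl. Probab.} 24:2071--2092, 2022. Statements and numbering refer to arXiv:2106.08472 (June 2021).

\bibitem[Embrechts and Goldie(1980)]{eg}
P.~Embrechts and C.~M. Goldie. On closure and factorization properties of subexponential and related distributions. \emph{J. Austral. Math. Soc. Ser. A} 29:243--256, 1980.

\bibitem[Gnedin et~al.(2007)]{ghp}
A.~Gnedin, B.~Hansen and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4:146--171, 2007.

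\bibitem[Karlin(1967)]{karlin}
S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17:373--401, 1967.

\bibitem[Last et~al.(2021)]{lns}
G.~Last, F.~Nestmann and M.~Schulte. The random connection model and functions of edge-marked Poisson processes: second order properties and normal approximation. \emph{Ann. Appl. Probab.} 31:128--168, 2021. Numbering refers to arXiv:1808.01203.

\bibitem[Last et~al.(2016)]{lps}
G.~Last, G.~Peccati and M.~Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} 165:667--723, 2016.

\bibitem[Liben-Nowell and Kleinberg(2007)]{lnk}
D.~Liben-Nowell and J.~Kleinberg. The link-prediction problem for social networks. \emph{J. Am. Soc. Inf. Sci. Technol.} 58:1019--1031, 2007.

\bibitem[Veitch and Roy(2015)]{vr}
V.~Veitch and D.~M. Roy. The class of random graphs arising from exchangeable random measures. arXiv:1512.03099, 2015.

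\end{thebibliography}

\end{document}
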